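# Task Width: Nearly Tight Round Bounds for Harm-Free Federated Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Local training in Federated Multi-Objective Learning (FMOL) often involves few of the $S$ tasks: DREAM trains each task separately, and a client may hold only a small subset. We show that this alone limits convergence, even with identical clients and exact gradients. Let $k$ be the number of tasks that one local run may query. We count the rounds needed to reach an $\varepsilon$-Pareto-stationary point at which no corrected objective has increased. For $L$-smooth non-convex tasks in high dimension, initial gap $\Delta$, and DREAM's correction matrix $(1-\beta)\mathbf I+\beta\mathbf J$, the answer is, up to logarithmic factors,

$$1+\frac{L\Delta}{\sqrt k\,\varepsilon^2}+\frac{\sqrt{(1-\beta)L\Delta}}{\varepsilon}.$$

This holds when $S\ge16k^2$ and a round has between $S/k$ and $\mathrm{poly}(S)$ parallel runs, each allowed at least $2k$ queries. The lower bounds cover randomized algorithms with unlimited messages and any number of local steps. For $k=1$ and any $S\ge2$ the complexity is $\Theta(L\Delta/\varepsilon^2)$, so DREAM with a single exact local step is optimal among per-task methods. Mixing $k$ tasks saves a factor $\sqrt k$, until it meets a floor that scalarization ($\beta=1$) does not have.

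## 1. Introduction

A model that serves several tasks should not improve some of them by damaging others. The **Multiple-Gradient Descent Algorithm (MGDA)** (Fliege & Svaiter, 2000; Désidéri, 2012) meets this requirement by following a direction along which every loss decreases. Its output is nearly Pareto stationary and is also **harm-free**: no task is worse off than at the start. The second property is essential, because minimizing one task and ignoring the rest already gives Pareto stationarity.

**Federated Multi-Objective Learning** (Yang et al., 2023) pursues this goal when data are spread over clients and communication rounds are expensive. The DREAM framework of Zhou, Ou and Shi (2026) corrects client drift with control variates and smooths noise with momentum. Its server aggregates through a task correction matrix, whose instances

$$\mathbf A_\beta=(1-\beta)\mathbf I+\beta\mathbf J,\qquad \mathbf J=\tfrac1S\mathbf 1\mathbf 1^\top,$$

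run from MGDA ($\beta=0$) to scalarization ($\beta=1$). After $T$ rounds with $N$ clients, its squared stationarity residual is $\mathcal O(1/\sqrt{NT})$, or $\mathcal O(1/T)$ without noise.

How much could better drift correction improve these rates? With one objective, identical clients and exact gradients, a single round of local training suffices. DREAM, however, runs a separate local trajectory for each task, and its formulation allows each client its own subset of tasks. Both features restrict the **width** of local training, meaning the number of tasks seen by one trajectory. We remove drift and noise altogether and determine what this restriction costs. Write $\kappa=L\Delta/\varepsilon^2$. We make three contributions.

**A Limit on Local Training**. If $S\ge16k^2$ and $(1-\beta)k\lesssim\kappa$, width $k$ requires $\Omega(\kappa/\sqrt k)$ rounds, however many runs and local steps are used. For $k=1$ the bound holds for every $S\ge2$, and DREAM attains it.

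**A Floor Due to Conflict Avoidance**. If $k\le\sqrt S$, and the number of runs and $\kappa$ are polynomial in $S$, then $\Omega(\sqrt{(1-\beta)\kappa})$ rounds are necessary. This bound does not decrease with $k$. It gives the price in rounds of moving from scalarization toward MGDA.

**A Nearly Matching Algorithm**. When a run may choose its $k$ tasks and every task can be evaluated in one round, a variance-reduced method attains both terms. It matches the first up to a constant and the second up to logarithms.

## 2. Related Work

FSMGDA (Yang et al., 2023) and DREAM have width one. Askin et al. (2025) observe that separate local training causes drift between objectives, and their FedCMOO trains on a mixture of all $S$ tasks. These works give upper bounds. Sampaio (2025) proves an $\Omega(\kappa)$ bound on oracle calls for Pareto stationarity by placing the hard function of Carmon et al. (2020) in every task. One long local run solves that instance, so it gives no bound on rounds.

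For a single objective, round lower bounds come from heterogeneity or noise (Arjevani & Shamir, 2015; Woodworth et al., 2021; Patel et al., 2022). Splitting a chain between two machines, as these works do in the heterogeneous case, gives the case $k=1$, $\beta=1$ of our problem for zero-respecting methods. Our algorithm class follows the graph oracle model of Woodworth et al. (2018). Peng, Tang and Jia (2026) prove an $\Omega(n+\sqrt n\,\kappa)$ bound on total calls for sums of $n$ individually smooth functions. The idea of spreading a weak signal over all components is theirs. A bound on total calls does not bound rounds here, since a round may contain arbitrarily many calls. It also concerns one fixed average, whereas we must exclude every convex combination of the tasks.

We borrow three further tools. Gated chains and soft projections come from Carmon et al. (2020). Sampling from an exponentiated softmax inside a small ball comes from Carmon et al. (2021), who also hide successive links of a chain in unknown components of a maximum. Our estimator is the SARAH/SPIDER recursion (Nguyen et al., 2017; Fang et al., 2018), whose square-root gain from local steps is known for one objective (Murata & Suzuki, 2021; Patel et al., 2022).

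## 3. Algorithm Development

Consider $S\ge2$ tasks $f_s:\mathbb R^p\to\mathbb R$ with average $\bar f$, and let $\boldsymbol\omega$ be the probability simplex. We normalize so that the initial point is $0$ and $f_s(0)=0$. Put $b=1-\beta\in[0,1]$. The matrix $\mathbf A_\beta$ defines the **corrected objectives**

$$h_s=bf_s+\beta\bar f,$$

whose average is again $\bar f$. The constants $L$ and $\Delta$ are specified in Section 4.

**Definition 3.1** (Solutions). A point $x$ is an **$\varepsilon$-solution** if

$$\min_{\boldsymbol\lambda\in\boldsymbol\omega}\Big\|\sum_s\lambda_s\nabla h_s(x)\Big\|\le\varepsilon\qquad\text{and}\qquad\max_sh_s(x)\le0.$$

It is a **relaxed $\varepsilon$-solution** if the second condition is weakened to $\max_sh_s(x)\le\Delta/30$.

The first condition is DREAM's stationarity criterion. Our upper bounds produce $\varepsilon$-solutions, and our lower bounds hold even for relaxed ones.

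**Definition 3.2** (Width). A query $(s,x)$ returns $f_s(x)$ and $\nabla f_s(x)$. In each round, an **algorithm of width $k$** starts at most $M$ parallel runs. Whatever answers it receives, each run makes at most $K$ queries, involving at most $k$ distinct tasks. A run chooses its tasks and points using shared randomness, all answers from earlier rounds, and its own answers so far. After $T$ rounds, the output may be any function of the randomness and all answers.

DREAM has $k=1$ and $M\le NS$. If every client holds at most $k$ tasks, then every first-order federated method has width at most $k$.

### The Proposed Algorithm: TaskMix

**Server-Side Potential**. For a temperature $\tau>0$, let

$$\Phi_\tau(y)=\tau\log\sum_se^{h_s(y)/\tau}.$$

This lies between $\max_sh_s$ and $\max_sh_s+\tau\log S$, and its gradient is a convex combination of the $\nabla h_s$. The server keeps an anchor $x$ and broadcasts all task values and gradients at $x$. These determine

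$$\lambda_s=\frac{e^{h_s(x)/\tau}}{\sum_{s'}e^{h_{s'}(x)/\tau}},\qquad\pi_s=\frac\beta S+b\lambda_s,\qquad r=\min\Big\{\frac{\sqrt k\,\varepsilon}{288L},\ \frac\tau{2G}\Big\},$$

where $G=2\sqrt{bL\Delta}$ and $\tau/0=\infty$.

**Client-Side Estimator**. Define

$$\phi_s(y)=\frac{b(f_s(y)-f_s(x))}\tau,\qquad\ell_s(y)=\frac{b\langle\nabla f_s(x),y-x\rangle}\tau,\qquad\psi_s=e^{\phi_s}-e^{\ell_s}.$$

The function $Z_0=\sum_s\lambda_se^{\ell_s}$ is known from the broadcast. The unknown part of $\nabla\Phi_\tau$ is encoded by $V=\sum_sV_s$, where

$$V_s(y)=\Big(\frac\beta S\nabla f_s(y),\ \ \tau\lambda_s\nabla\psi_s(y),\ \ \frac\tau r\lambda_s\psi_s(y)\Big).$$

One query to task $s$ gives $V_s(y)$. An estimate $\hat V=(g,q,\zeta)$ of $V(y)$ is turned into the direction

$$v(y;\hat V)=g+\frac{\tau\nabla Z_0(y)+q}{\max\{Z_0(y)+r\zeta/\tau,\ 1/2\}}.$$

---

**Algorithm 1** TaskMix

**Initialize:** Evaluate all tasks at $0$, and output $0$ if it is an $\varepsilon$-solution. Otherwise let $d_0$ be the minimum-norm point of $\operatorname{conv}\{\nabla h_s(0)\}$. Set $x=-d_0/L$ and $\delta=\varepsilon^2/(2L)$, and evaluate all tasks at $x$.

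**Repeat:**

1. **Temperature.** Set $\tau=\delta/(2\log S)$. If $\Phi_\tau(x)\le-2\delta$, double $\delta$ and redo this step.
2. **Local round.** One run sets $y_0=x$ and $\hat V_0=V(x)=(\beta\nabla\bar f(x),0,0)$. For $i=0,\dots,k-1$:
   - Follow $\dot y=-v(y;\hat V_i)/\|v(y;\hat V_i)\|$ from $y_i$ for time $r/k$, and call the endpoint $y_{i+1}$. If $\|v\|\le\varepsilon/2$ at some moment, stop and return the current point.
   - If $i<k-1$, draw $s\sim\pi$ and set $\hat V_{i+1}=\hat V_i+(V_s(y_{i+1})-V_s(y_i))/\pi_s$.

   If the run has not stopped, it returns $y_k$.
3. **Evaluation round.** Evaluate all tasks at the returned point $y$. Output $y$ if it is an $\varepsilon$-solution. If $\Phi_\tau(y)\le\Phi_\tau(x)-\varepsilon r/4$, set $x=y$.

---

Following the curve in step 2 requires no queries. The run therefore uses at most $k$ tasks and $2k$ queries.

## 4. Theoretical Analysis

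**Assumption 4.1** (Smoothness). Every $f_s$ has an $L$-Lipschitz gradient.

**Assumption 4.2** (Initial Gap). We have $\bar f\ge-\Delta$, and $bf_s\ge-\Delta$ for every $s$.

For $\beta=0$ this bounds the gap of each task, and for $\beta=1$ only that of the average. We take $\kappa=L\Delta/\varepsilon^2\ge2$. Below, $c$ and $c_1$ are positive absolute constants. An algorithm *finds* a point if it outputs one with probability at least $1/2$ on every instance satisfying these assumptions, in every dimension.

Our hard instances have bounded gradients, no noise and no client heterogeneity. They therefore also satisfy Assumptions 4.1–4.3 and 4.5 of Zhou et al. (2026).

**Main Complexity Results**

**Theorem 4.3** (Limit on Local Training). *Let $S\ge16k^2$, or let $k=1$ and $S\ge2$. Let $M$ and $K$ be arbitrary.*

*(i) If $bk\le c_1\kappa$, every algorithm of width $k$ that finds a relaxed $\varepsilon$-solution has*

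$$T\ge c\,\kappa/\sqrt k-1.$$

*(ii) If only $\bar f\ge-\Delta$ is assumed, the same bound holds for finding any $x$ with $\min_{\boldsymbol\lambda\in\boldsymbol\omega}\|\sum_s\lambda_s\nabla f_s(x)\|\le\varepsilon$. No condition on harm or on $k/\kappa$ is needed.*

In the hard instance, each task sees the next useful direction with strength about $1/\sqrt k$, masked by a task-specific vector. No $k$ tasks can cancel their masks. Additional coordinates force every nearly stationary mixture to cancel them, and the limit on harm keeps those coordinates effective.

**Corollary 4.4** (Optimality of DREAM at Width One). *For every $S\ge2$ and $\beta\in[0,1]$, width-one algorithms need $c\kappa-1$ rounds to find a relaxed $\varepsilon$-solution. DREAM finds an $\varepsilon$-solution in at most $4\kappa+1$ rounds, using exact gradients, one local step, Exact-Update, $\gamma=1$, $\eta_g=1/L$ and $0<\rho\le\varepsilon^2/4$.*

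Thus no control variate, momentum rule or local step schedule can improve the deterministic $\mathcal O(1/T)$ rate while tasks are trained separately and harm is limited. The bound does not depend on $N$, and the instances have gradients of size $\mathcal O(\sqrt{L\Delta})$. Under the same restrictions, a rate $\mathcal O(1/\sqrt{NT})$ cannot persist when $N/T\to\infty$.

**Theorem 4.5** (Conflict-Avoidance Floor). *Let $k<S$ and let $M,K$ be arbitrary. Every algorithm of width $k$ that finds a relaxed $\varepsilon$-solution has*

$$T\ge\frac{c\sqrt{b\kappa}-1}m,\qquad m=\Big\lceil\frac{\log(8M\sqrt\kappa)}{\log(S/k)}\Big\rceil.$$

Here almost all tasks may be identical. Progress runs into a sequence of walls, each belonging to one unknown task. A wall is invisible until the previous one has been passed, so evaluating every task in every round does not reveal it early.

**Theorem 4.6** (Convergence of TaskMix). *Let $M\ge\lceil S/k\rceil$ and $K\ge2k$. With probability at least $3/4$, Algorithm 1 outputs an $\varepsilon$-solution within*

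$$\mathcal O\Big(\frac\kappa{\sqrt k}+\big(1+\sqrt{b\kappa}\,\log S\big)\log\kappa\Big)$$

*rounds. For $\beta=1$, a single-phase version needs $\mathcal O(1+\kappa/\sqrt k)$ rounds.*

**Corollary 4.7** (Round Complexity). *Fix $a\ge1$. Let $S\ge16k^2$, $\lceil S/k\rceil\le M\le S^a$ and $K\ge2k$, and let $T^*$ be the least number of rounds in which width $k$ can find an $\varepsilon$-solution. Then*

$$c_a\Big(\frac\kappa{\sqrt k}+\sqrt{b\kappa}\Big)-1\ \le\ T^*\ \le\ \mathcal O\Big(\frac\kappa{\sqrt k}+\big(1+\sqrt{b\kappa}\,\log S\big)\log\kappa\Big),$$

*where $c_a>0$ depends only on $a$.*

*Remark* 4.8. Up to logarithms, widening local training stops helping at $k\approx\kappa/(1-\beta)$. For $k\ge\kappa^2$ in the setting of Corollary 4.7, scalarization needs $\mathcal O(1)$ rounds, while protecting every task needs $\Omega(\sqrt\kappa)$.

## 5. Conclusion

Client drift and noise are not the only sources of round complexity in FMOL. The number of tasks in a local run matters on its own, and the correction parameter $\beta$ sets how far increasing that number can help. Our results concern the non-convex, high-dimensional worst case and the family $\mathbf A_\beta$. The upper bound assumes that a run can choose its tasks, so it need not hold under a fixed assignment. The logarithmic gap, the range $S<16k^2$ for $k>1$, and the strongly convex case remain open.

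## A. Preliminaries and Technical Lemmas

Both lower bounds use random instances. We fix the algorithm's randomness and show that it succeeds with probability at most $1/4$ over the instance. Averaging then gives a fixed instance on which the randomized algorithm fails with probability at least $3/4$.

Let $\Gamma(v)=6v^5-15v^4+10v^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It is $C^2$, with $0\le\Gamma'\le2$. For $\Lambda>0$, let

$$P_\Lambda(v)=\begin{cases}v,&v\ge-\Lambda,\\-\Lambda+\tanh(v+\Lambda),&v<-\Lambda,\end{cases}$$

and let $P_\infty(v)=v$. Then $|P_\Lambda'|\le1$, $|P_\Lambda''|\le1$ and $P_\Lambda(v)\ge\max\{v,-\Lambda-1\}$.

**Lemma A.1** (Spherical Caps; Ball, 1997). *If $u$ is uniform on the unit sphere of $\mathbb R^d$, $\|y\|\le1$ and $\theta>0$, then $\Pr(\langle u,y\rangle\ge\theta)\le e^{-d\theta^2/2}$.*

**Lemma A.2** (Rescaling). *Let $f$ be $L_0$-smooth and put $\varsigma=L_0\varepsilon/(L\varepsilon_0)$. Then $(L\varsigma^2/L_0)f(\cdot/\varsigma)$ is $L$-smooth. A gradient norm $\varepsilon_0$ becomes $\varepsilon$, and a value difference $\Delta_0$ becomes $\Delta\cdot L_0\Delta_0/(\kappa\varepsilon_0^2)$.*

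This follows from the chain rule.

**Lemma A.3** (Task Vectors). *Under the conditions on $(S,k)$ in Theorem 4.3, there are $a_1,\dots,a_S\in\mathbb R^n$, with $n\le4k$, such that:*

1. *$\|a_s\|\le1$ and $\sum_sa_s=0$;*
2. *$\min_s\langle a_s,z\rangle\ge-2\max_s\langle a_s,z\rangle$ for every $z$;*
3. *$\|\sum_{s\in I}c_sa_s\|\ge|\sum_{s\in I}c_s|/(12\sqrt k)$ for all real $c_s$ whenever $|I|\le k$.*

*Proof.* For $k=1$, take $S$ equally spaced points on the unit circle. Property 2 holds by symmetry if $S=2$, and because $\cos(\pi/S)\ge1/2$ if $S\ge3$. The other two are immediate.

Otherwise let $n=4k$, so that $S\ge n^2$. List the $n^2$ vectors $e_i-2e_j$, including those with $i=j$. Complete the list to $v_1,\dots,v_S$ with further copies of the vectors $-e_j$, spread as evenly as possible. The average of the list is $-q$, where $q$ is a probability vector with $q_j\le1/n+1/S\le5/(4n)$.

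Set $a_s=(v_s+q)/3$. Property 1 follows from $\sqrt5+\sqrt{5/16}<3$.

The coordinates of each $a_s$ sum to zero. For property 2 we may therefore add a multiple of $\mathbf 1$ to $z$ so that $\langle q,z\rangle=0$. Then $z_{\min}\le0$, and

$$3\min_s\langle a_s,z\rangle=z_{\min}-2z_{\max}\ge-2(z_{\max}-2z_{\min})=-6\max_s\langle a_s,z\rangle.$$

For property 3, we may assume $\sum c_s=1$. The vector $\sum c_sv_s$ is supported on at most $2k$ coordinates, and these sum to $-1$. The same coordinates of $q$ sum to at most $5/8$. By Cauchy–Schwarz, $\|\sum c_sa_s\|\ge1/(8\sqrt{2k})\ge1/(12\sqrt k)$. ∎

## B. Analysis of the Limit on Local Training

### B.1. Construction

Let $B\ge1$ be an integer, and put $\alpha=1/(96\sqrt k)$ and $D=\alpha B$. Assume $b\le D$, and set $\Lambda=10D/b\in(0,\infty]$.

The variables are blocks $x_1,\dots,x_B\in\mathbb R^d$ and $z\in\mathbb R^n$. Draw independent, uniformly random matrices $[u_j,Q_j]\in\mathbb R^{d\times(n+1)}$ with orthonormal columns. Define

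$$\nu_j=\sqrt{1+\|x_j\|^2},\qquad y_j=x_j/\nu_j,\qquad\theta_j=\langle u_j,y_j\rangle,\qquad\xi_{j,s}=\alpha u_j+Q_ja_s.$$

The gates are $\Psi_j=\Gamma(4\theta_j-1)$ and $\Psi_0=1$. Thus $\Psi_j=0$ for $\theta_j\le1/4$, and $\Psi_j=1$ for $\theta_j\ge1/2$. Let

$$H_s=\sum_{j=1}^B\Big[2(1-\Psi_{j-1})\Psi_j-\Psi_{j-1}(1-\Psi_j)\langle\xi_{j,s},y_j\rangle-\alpha\Psi_j(\theta_j+1)+\frac\alpha2(\nu_j-1)\Big],$$

$$f_s=H_s+P_\Lambda(\langle a_s,z\rangle).$$

Since $\sum_sa_s=0$, the average $\bar H$ is obtained by replacing $\langle\xi_{j,s},y_j\rangle$ with $\alpha\theta_j$.

**Lemma B.1** (Regularity). *Each $f_s$ vanishes at $0$, is $L_0$-smooth for an absolute constant $L_0$, and has gradient norm $\mathcal O(\sqrt B)$. Moreover,*

$$H_s\ge-2-2D,\qquad\bar f\ge-2D,\qquad bf_s\ge-15D.$$

*Proof.* We have $\|y_j\|<1$. The first two derivatives of $\nu_j$ and of $x_j\mapsto y_j$ are bounded independently of $d$. Hence each summand has bounded gradient and Hessian. Summand $j$ involves only $x_{j-1}$ and $x_j$, so the even summands and the odd summands each have a block-diagonal Hessian. This gives the smoothness and gradient bounds.

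Next, $|\langle\xi_{j,s},y_j\rangle|\le2$, and telescoping gives

$$\sum_j\Psi_{j-1}(1-\Psi_j)\le1+\sum_j(1-\Psi_{j-1})\Psi_j.$$

So the first two terms of $H_s$ sum to at least $-2$, and the third terms sum to at least $-2D$.

Each summand of $\bar H$ is at least $-\alpha(1-\Psi_j)-2\alpha\Psi_j\ge-2\alpha$. The average of the $P_\Lambda$ terms is nonnegative because $P_\Lambda(v)\ge v$. Thus $\bar f\ge-2D$. Finally, for $b>0$, we have $bf_s\ge-b(3+2D+\Lambda)\ge-15D$. ∎

### B.2. No Early Solution

**Lemma B.2.** *Suppose $\theta_B<1/2$, and suppose that either $b=0$ or $\max_sh_s\le D$. Then $\|\sum_sw_s\nabla f_s\|\ge\alpha/144$ for every $w\in\boldsymbol\omega$.*

*Proof.* If $b>0$, Lemma B.1 gives

$$b\langle a_s,z\rangle\le bP_\Lambda(\langle a_s,z\rangle)=h_s-bH_s-\beta\bar f\le D+2b+2bD+2\beta D\le5D.$$

By Lemma A.3(2), $\langle a_s,z\rangle\ge-\Lambda$ for all $s$. So $P_\Lambda'=1$ for every task, which also holds if $b=0$. The $z$-gradient of the mixture is therefore $\bar a=\sum_sw_sa_s$.

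Let $j$ be the first index with $\theta_j<1/2$, so that $\Psi_{j-1}=1$. Put $\Psi_{B+1}=\theta_{B+1}=0$, and drop the index $j$ from $u,y,\theta,\nu$. Differentiation gives

$$g:=\nabla_{x_j}\bar H=-\frac\chi\nu(u-\theta y)+\frac\alpha2y,$$

$$\chi=\alpha+4\Gamma'(4\theta-1)\big[\alpha+2\Psi_{j+1}+\alpha(1-\Psi_{j+1})\theta_{j+1}\big]\ge\alpha.$$

We check that $\|g\|\ge\alpha/8$, using $\nu^{-2}=1-\|y\|^2$.

- If $\|y\|^2\le3/4$, then $\nu\le2$ and $\langle g,u\rangle\le-\frac\alpha2(1-\theta^2)+\frac\alpha2\theta$. This is at most $-\alpha/8$, both when $\theta\le0$ (as $\theta^2\le3/4$) and when $0<\theta<1/2$.
- If $\|y\|^2>3/4$ and $\theta\le0$, then $\langle g,y\rangle=-\frac{\chi\theta}\nu(1-\|y\|^2)+\frac\alpha2\|y\|^2\ge3\alpha/8$.
- If $\|y\|^2>3/4$ and $0<\theta<1/2$, the component of $g$ orthogonal to $u$ is $(\chi\theta/\nu+\alpha/2)(y-\theta u)$. Its norm is at least $\alpha/(2\sqrt2)$.

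Now

$$\sum_sw_sH_s=\bar H-\sum_i\Psi_{i-1}(1-\Psi_i)\langle Q_i\bar a,y_i\rangle.$$

Only $i=j$ and $i=j+1$ involve $x_j$. Since $\|\nabla\Psi_j\|\le8$, the $x_j$-gradient of the last sum has norm at most $17\|\bar a\|$. The full gradient thus has norm at least $\max\{\|\bar a\|,\ \alpha/8-17\|\bar a\|\}\ge\alpha/144$. ∎

### B.3. One Block per Round

**Lemma B.3.** *If $T<B$ and $d$ is a sufficiently large multiple of $k\log S+\log(2MKB)$, the output has $\theta_B<1/4$ with probability at least $3/4$.*

*Proof.* Let $\mathbf F^{(t)}$ be the instance with $\Psi_j$ replaced by $0$ for all $j\ge t$. Its task $s$ depends only on the first $t-1$ matrices and on $\xi_{t,s}$. It agrees with the true instance near any point where $\theta_j<1/4$ for all $j\ge t$.

Consider the execution in which round $t$ is answered by $\mathbf F^{(t)}$. Treat the output as a query of round $T+1\le B$. Call a query of round $t$ *bad* if $\theta_j\ge1/4$ for some $j\ge t$. If no query is bad, this execution equals the true one and the output has $\theta_B<1/4$.

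Fix a query of round $t$ and condition on the first $t-1$ matrices. For $j>t$, the query is independent of $u_j$, so Lemma A.1 gives $\Pr(\theta_j\ge1/4)\le e^{-d/32}$.

For $j=t$, fix a set $I$ of $k$ tasks and let $U=\operatorname{span}\{\xi_{t,s}:s\in I\}$. By Lemma A.3(3),

$$\Big|\Big\langle u_t,\sum_{s\in I}c_s\xi_{t,s}\Big\rangle\Big|=\alpha\Big|\sum_{s\in I}c_s\Big|\le12\alpha\sqrt k\,\Big\|\sum_{s\in I}c_sa_s\Big\|\le\frac18\Big\|\sum_{s\in I}c_s\xi_{t,s}\Big\|.$$

So the projection of $u_t$ on $U$ has norm at most $1/8$. Given $(\xi_{t,s})_{s\in I}$, the remaining component of $u_t$ is rotationally symmetric in $U^\perp$.

Simulate the run, aborting it if it queries a task outside $I$. The simulated query depends only on $(\xi_{t,s})_{s\in I}$, so it has $\theta_t\ge1/4$ with probability at most $e^{-(d-k)/128}$. The actual run agrees with the simulation for at least one $I$.

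A union bound over queries, indices $j$ and sets $I$ bounds the probability of a bad query by $MKB^2S^ke^{-(d-k)/128}\le1/4$. ∎

### B.4. Proof of Theorem 4.3

Apply Lemma A.2 with $\varepsilon_0=\alpha/150$, $\Delta_0=15D$ and

$$B=\lfloor c_0\alpha\kappa\rfloor,\qquad c_0=1/(337500L_0).$$

If $B=0$ there is nothing to prove. Otherwise $B\ge c_0\alpha\kappa/2$, so $\Delta_0$ rescales to a value in $[\Delta/2,\Delta]$ and $D$ rescales to at least $\Delta/30$. The requirement $b\le D$ follows from $bk\le c_1\kappa$ with $c_1=c_0/(2\cdot96^2)$.

The rescaled instance satisfies Assumptions 4.1 and 4.2. A convex combination of the $\nabla h_s$ is also one of the $\nabla f_s$. By Lemmas B.2 and B.3, an algorithm with $T<B$ therefore outputs a relaxed solution with probability at most $1/4$. This proves (i).

For (ii), use the instance with $b=0$. Lemma B.2 then needs no condition on harm. In both cases the rescaled gradients have squared norm $\mathcal O(B\varepsilon^2/\alpha^2)=\mathcal O(\sqrt k\,L\Delta)$. ∎

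## C. Analysis of the Conflict-Avoidance Floor

### C.1. Construction

We may assume $b>0$. The variables are blocks $x_1,\dots,x_B\in\mathbb R^d$ and a clock $z\in\mathbb R$. Independently for each $j$, draw a uniform unit vector $u_j$ and a uniform owner $\sigma_j\in[S]$. Define

$$q_j=\|x_j-u_j\|^2,\qquad\Psi_j=1-\Gamma(4q_j-1),\qquad\Psi_0=1,$$

$$\vartheta_j(z)=6-\tfrac{47}8\,\Gamma(z-j+1),\qquad W_j=\Gamma\big(8(q_j-\vartheta_j(z))\big).$$

Gate $\Psi_j$ equals $1$ for $q_j\le1/4$ and $0$ for $q_j\ge1/2$. The threshold $\vartheta_j$ falls from $6$ to $1/8$ as $z$ goes from $j-1$ to $j$. The tasks are

$$f_s=\frac bBP_B(-z)+4\sum_{j=1}^B\Gamma(\|x_j\|^2-1)+4\sum_{j:\,\sigma_j=s}\Psi_{j-1}W_j.$$

We call $\Psi_{j-1}W_j$ *wall $j$*.

We have $f_s(0)=0$ and $f_s\ge-2b$. Each factor varies with its block only on a ball of bounded radius, so every summand has bounded gradient and Hessian. Each block appears in at most three summands, and at any point at most one wall varies with $z$. Hence $f_s$ has bounded gradient and is $L_0$-smooth for an absolute constant $L_0\ge1$.

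### C.2. No Early Solution

**Lemma C.1.** *If $\max_sh_s\le b$ and $\Psi_B=0$, every convex combination of the $\nabla f_s$ has norm greater than $b/(118B)$.*

*Proof.* The first term of $f_s$ is at least $-2b$, and all others are nonnegative. The condition on the $h_s$ therefore gives, for every $j$,

$$\Gamma(\|x_j\|^2-1)\le3/4\qquad\text{and}\qquad\Psi_{j-1}W_j\le3/4.$$

The first inequality implies $\|x_j\|^2<2$, and so $q_j<6$. If $z\ge j$ and $\Psi_{j-1}=1$, the second implies $q_j<1/4$, and so $\Psi_j=1$. By induction, $\Psi_j=1$ for every $j\le\min\{z,B\}$. Since $\Psi_B=0$, we get $z<B$.

If $z<0$, every task has derivative $-b/B$ in $z$, and we are done. Otherwise choose $j$ with $j-1\le z<j$. Consider the direction

$$\dot z=1,\qquad\dot x_j=48(u_j-x_j),$$

with all other blocks fixed. Its norm is less than $118$. Along it:

- The first term of every task has derivative $-b/B$.
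- The term $\Gamma(\|x_j\|^2-1)$ does not increase, since $\langle x_j,u_j-x_j\rangle\le0$ when $\|x_j\|\ge1$.
- Walls $i<j$ have zero derivative. Walls $i>j$ vanish near the point, since $\vartheta_i=6>q_i$.
- Wall $j$ does not increase. Its derivative can be nonzero only if $q_j>\vartheta_j\ge1/8$, and then $\dot q_j-\dot\vartheta_j\le-96q_j+12<0$.

So every task has directional derivative at most $-b/B$, which proves the claim. ∎

### C.3. At Most $m$ Blocks per Round

**Lemma C.2.** *Let $B\le\sqrt\kappa$ and $Tm<B$. If $d$ is a sufficiently large multiple of $\log(2MKB)$, the output has $\Psi_B=0$ with probability at least $3/4$.*

*Proof.* For fixed $x$, the inequality $\|x-u_j\|^2<1/2$ implies $\langle u_j,x\rangle>\|x\|/\sqrt2$. By Lemma A.1, a point independent of $u_j$ has $\Psi_j>0$ with probability at most $e^{-d/4}$.

Let $\mathbf F^{(j)}$ be the instance with all walls after $j$ deleted. It depends only on $(u_i,\sigma_i)_{i\le j}$. The gates are nonnegative and differentiable, so a vanishing gate has zero gradient. Hence $\mathbf F^{(j)}$ gives the true answer wherever $\Psi_i=0$ for all $i\ge j$.

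Consider the execution in which round $t$ is answered by $\mathbf F^{(tm)}$. Call a run of round $t$ *bad* if one of its queries has $\Psi_i>0$ for some $i\ge tm$. If no run is bad, this execution equals the true one.

Fix a run of round $t$. Put $j_0=(t-1)m$ and condition on $(u_i,\sigma_i)_{i\le j_0}$, which determines all earlier rounds. For $j>j_0$, say that a query

- *exposes* $j$ if its task is $\sigma_j$ and $\Psi_{j-1}>0$;
- *guesses* $j$ if $\Psi_j>0$ and no earlier query of this run has exposed $j$.

To bound guesses of $j$, rerun with walls $j$ and $j+1$ also deleted. The new run is independent of $u_j$. It makes the same queries up to and including the first one that exposes $j$ or has $\Psi_j>0$. Summing over queries and over $j$, the probability of any guess is at most $KBe^{-d/4}$.

Suppose there is no guess. Then any exposure of $j+1$, for $j>j_0$, is strictly preceded by an exposure of $j$. A bad run must therefore expose $j_0+1,\dots,j_0+m$ in this order.

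For each such $j$, let $I_j$ be the set of tasks the run queries when answered by $\mathbf F^{(j-1)}$. This set has at most $k$ elements and depends only on $(u_i,\sigma_i)_{i<j}$. Before the first exposure of $j$, no index $i\ge j$ is exposed, so the answers agree with $\mathbf F^{(j-1)}$. Hence $\sigma_j\in I_j$. By successive conditioning, these $m$ inclusions hold together with probability at most $(k/S)^m$.

Finally, the output of the modified execution is independent of $u_B$, because $Tm<B$. The total failure probability is at most

$$TM\big((k/S)^m+KBe^{-d/4}\big)+e^{-d/4}.$$

We have $TM(k/S)^m\le1/8$ by the choice of $m$, and the rest is at most $1/8$ by the choice of $d$. ∎

### C.4. Proof of Theorem 4.5

Apply Lemma A.2 with $\varepsilon_0=b/(118B)$, $\Delta_0=2b$ and

$$B=\Big\lfloor\sqrt{b\kappa/(2\cdot118^2L_0)}\Big\rfloor\le\sqrt\kappa.$$

If $B=0$ there is nothing to prove. Otherwise $\Delta_0$ rescales to a value in $[\Delta/4,\Delta]$, so Assumption 4.2 holds. The tolerance $b$ in Lemma C.1 rescales to at least $\Delta/8$. Lemmas C.1 and C.2 then force $T\ge B/m$. ∎

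## D. Convergence Analysis of TaskMix

Fix an anchor $x$ with $\max_sh_s(x)\le0$ and a temperature $\tau\le\Delta$. Write $\Phi=\Phi_\tau$, and let $\mathcal B$ be the ball of radius $r$ around $x$.

**Lemma D.1** (Estimator). *On $\mathcal B$, the map $V_s$ is $6L\pi_s$-Lipschitz. For every $y\in\mathcal B$ and every $\hat V$,*

$$\|v(y;\hat V)-\nabla\Phi(y)\|\le3\|\hat V-V(y)\|.$$

*Proof.* We have $bf_s(x)\le-\beta\bar f(x)\le\Delta$. The function $bf_s$ is $bL$-smooth and at least $-\Delta$, so $\|b\nabla f_s(x)\|\le G$.

Put $\Theta=G/\tau$ and $\mu=bL/\tau$. The definition of $r$ and the bound $\tau\le\Delta$ give $\Theta r\le1/2$ and $\mu r^2\le1/16$. On $\mathcal B$, dropping the index $s$,

$$\|\nabla\ell\|\le\Theta,\qquad|\ell|\le\tfrac12,\qquad\|\nabla\phi-\nabla\ell\|\le\mu r,\qquad|\phi-\ell|\le\tfrac12\mu r^2.$$

In particular, $e^\phi,e^\ell\in[1/2,2]$ and $|e^\phi-e^\ell|\le\mu r^2$. The derivatives of $\psi$ are

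$$\nabla\psi=e^\phi(\nabla\phi-\nabla\ell)+(e^\phi-e^\ell)\nabla\ell,$$

$$\nabla^2\psi=e^\phi\nabla^2\phi+e^\phi(\nabla\phi\nabla\phi^\top-\nabla\ell\nabla\ell^\top)+(e^\phi-e^\ell)\nabla\ell\nabla\ell^\top,$$

where second derivatives are taken almost everywhere along segments. Therefore

$$\|\nabla\psi\|\le2\mu r+\mu r^2\Theta\le3\mu r,\qquad\|\nabla^2\psi\|\le2\mu+2\mu r(2\Theta+\mu r)+\mu r^2\Theta^2\le5\mu.$$

The three components of $V_s$ thus have Lipschitz constants $\beta L/S$, $5bL\lambda_s$ and $3bL\lambda_s$. This proves the first claim.

Let $Z=\sum_s\lambda_se^{\phi_s}=Z_0+\sum_s\lambda_s\psi_s$. Then $Z\ge1/2$ and

$$\nabla\Phi=\beta\nabla\bar f+\tau\nabla Z/Z,\qquad\|\nabla Z/Z\|\le\Theta+\mu r\le1/r.$$

Write $\hat V-V(y)=(e_1,e_2,e_3)$, and let $\hat Z\ge1/2$ be the denominator in $v$. Then $|\hat Z-Z|\le r|e_3|/\tau$, and

$$v-\nabla\Phi=e_1+\frac{e_2}{\hat Z}+\frac{\tau\nabla Z}Z\cdot\frac{Z-\hat Z}{\hat Z}.$$

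Its norm is at most $\|e_1\|+2\|e_2\|+2|e_3|\le3\|\hat V-V(y)\|$. ∎

**Lemma D.2** (One Local Round). *With probability at least $3/4$, the returned point $y$ satisfies $\Phi(y)\le\Phi(x)$, and either $\|\nabla\Phi(y)\|\le\varepsilon$ or $\Phi(y)\le\Phi(x)-\varepsilon r/4$.*

*Proof.* The field $v(\cdot;\hat V_i)$ is locally Lipschitz, so the curve is well defined until it stops. Its total length is at most $r$, so it stays in $\mathcal B$.

The errors $E_i=\hat V_i-V(y_i)$, frozen when the run stops, form a martingale with $E_0=0$. By Lemma D.1, each increment has conditional second moment at most $(6Lr/k)^2$. Doob's inequality gives

$$\Pr\Big(\max_{i<k}\|E_i\|>\frac\varepsilon{24}\Big)\le\frac{36\cdot576\,L^2r^2}{k\varepsilon^2}\le\frac14.$$

The map $V$ is $6L$-Lipschitz, so it changes by at most $6Lr/k\le\varepsilon/24$ along one piece of the curve. Outside the event above, Lemma D.1 then gives $\|v-\nabla\Phi\|\le\varepsilon/4$ along the whole curve.

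While the curve moves, $\Phi$ has derivative at most $-\|v\|+\varepsilon/4\le-\varepsilon/4$. If the run stops early, then $\|\nabla\Phi(y)\|\le3\varepsilon/4$. Otherwise the curve has length $r$, and $\Phi$ falls by at least $\varepsilon r/4$. ∎

**Proof of Theorem 4.6.** Evaluating all tasks at one point takes one round, since $M\ge\lceil S/k\rceil$. If $0$ is not a solution, then $\|d_0\|>\varepsilon$ and $\langle\nabla h_s(0),d_0\rangle\ge\|d_0\|^2$ for every $s$. By smoothness, the first anchor has $\max_sh_s\le-\varepsilon^2/(2L)$.

Call the period with one value of $\delta$ a *phase*. Each phase starts with $\max_sh_s(x)\le-\delta$, and hence with $\Phi_\tau(x)\le-\delta/2$. The potential never increases within the phase, so every anchor has $\max_sh_s\le0$. The $h_s$ average to $\bar f\ge-\Delta$, so $\delta\le\Delta$ and $\tau\le\Delta$.

Lemma D.2 therefore applies. Each attempt either outputs a solution or moves the anchor with conditional probability at least $3/4$. The number of moves in a phase is at most

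$$1+\frac{6\delta}{\varepsilon r}\le1+\frac{1728\,L\delta}{\sqrt k\,\varepsilon^2}+48\sqrt{b\kappa}\,\log S.$$

There are at most $1+\log_2(2\kappa)$ phases, and their values of $\delta$ sum to at most $2\Delta$. Each attempt takes two rounds. The expected number of rounds thus has the stated order, and Markov's inequality gives the probability bound.

If $\beta=1$, then $\Phi_\tau=\bar f+\tau\log S$, and $r$ does not depend on $\tau$. Start at $0$, fix $\tau=\Delta$ and omit step 1. Lemma D.2 keeps $\bar f\le0$, and there are at most $4\Delta/(\varepsilon r)=\mathcal O(\kappa/\sqrt k)$ moves. ∎

## E. Proofs of the Corollaries

**Proof of Corollary 4.4.** The lower bound is Theorem 4.3(i) if $b\le c_1\kappa$. Otherwise $\kappa<1/c_1$, and the bound is trivial for $c\le c_1$.

For the upper bound, DREAM's control variates average to zero. With the stated parameters, its aggregated updates are therefore the exact task gradients. Its direction $\hat d$ is a convex combination of the $\nabla h_s$, and Lemma D.1 of Zhou et al. (2026) states that $\langle\nabla h_s,\hat d\rangle\ge\|\hat d\|^2-\rho$ for every $s$. While $\|\hat d\|>\varepsilon$, each step decreases every $h_s$ by at least

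$$\frac{\|\hat d\|^2/2-\rho}L\ge\frac{\varepsilon^2}{4L}.$$

Since $\bar f\ge-\Delta$, there are at most $4\kappa$ such steps. The first iterate with $\|\hat d\|\le\varepsilon$ is an $\varepsilon$-solution. ∎

**Proof of Corollary 4.7.** The upper bound is Theorem 4.6.

If $bk\le c_1\kappa$, then $\sqrt{b\kappa}\le\sqrt{c_1}\,\kappa/\sqrt k$, and Theorem 4.3(i) gives the lower bound.

Otherwise $\kappa/\sqrt k\le\sqrt{b\kappa/c_1}$ and $\kappa<k/c_1\le\sqrt S/c_1$. Since $S/k\ge\sqrt S$ and $M\le S^a$, we have $m=\mathcal O(a)$. Theorem 4.5 then gives the lower bound. ∎
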